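# Clique Relaxations in Perfect Graphs: A Nearly Sharp Lovász Inequality for k-plexes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A perfect graph on $n$ vertices has a clique and an independent set whose sizes multiply to at least $n$. This paper establishes the counterpart of this inequality for $k$-plexes. For every $1\le k\le n$, a perfect graph has a $k$-plex and a co-$k$-plex whose sizes multiply to at least $kn$, up to a factor $O(\log x\,(\log\log x)^3)$, where $x=n/k+16$. An explicit family shows that a loss of order $\log x/\log\log x$ is unavoidable. This determines the optimal bound in Rödl's theorem for perfect graphs up to a power of $\log\log(1/\varepsilon)$. It also shows that the co-$k$-plex inequalities describe the $k$-plex polytope of a perfect graph within a factor polylogarithmic in $n$, uniformly in $k$. Finally, we give randomized polynomial-time algorithms for perfect graphs that estimate the $k$-plex number within $O(\log n\,(\log\log n)^3)$ and find a $k$-plex within $O(\log^2 n)$ of optimal.

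**Keywords.** maximum $k$-plex problem; perfect graphs; clique relaxations; $k$-plex polytope; Rödl's theorem; graph containers

## 1 Introduction

### 1.1 Cliques and Perfect Graphs

Perfect graphs are the setting in which the combinatorial, polyhedral and algorithmic theories of cliques agree. They are characterized by an inequality between the clique number and the independence number [Lovász, 1972b]. They are also the graphs whose clique polytope is described by nonnegativity and the independent set inequalities [Chvátal, 1975]. Their maximum cliques can be found in polynomial time [Grötschel et al., 1981].

### 1.2 Clique Relaxations and Perfection

Groups in social and biological networks usually miss some edges. The *$k$-plex* of Seidman and Foster [1978] accounts for this by allowing each member up to $k-1$ non-neighbors in the group. Balasundaram et al. [2011] began the polyhedral study of this model. They introduced the co-$k$-plex inequalities as the analogue of the independent set inequalities, and proposed to study *$k$-plex perfectness*, the property that these inequalities and the trivial ones describe the $k$-plex polytope.

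The exact theory is narrow. McClosky and Hicks [2009] treated the case $k=2$, and Dupont-Bouillard et al. [2025] related co-2-plexes to a proper subclass of perfect graphs. For $k\ge3$, exact $k$-plex perfectness holds only in a trivial case (Sec. 5). Moreover, the maximum 2-plex problem is already NP-hard on complements of bipartite graphs [Yannakakis, 1981].

We therefore ask how much of the theory of perfect graphs survives approximately. Treating a $k$-plex as a union of $k$ cliques loses a factor of $k$, which can be polynomial in the order of the graph. We show that on perfect graphs the loss is at most polylogarithmic, whatever the value of $k$.

## 2 Background

Let $G=(V,E)$ be a simple graph on $n$ vertices, with complement $\bar G$. We write $N(u)$ and $N[u]$ for the open and closed neighborhoods of $u$, and $N(A)$ for the set of vertices with a neighbor in $A$. For weights $y$, put $y(A)=\sum_{v\in A}y_v$. A *hole* is an induced cycle of length at least four. Logarithms are natural, $H$ denotes Shannon entropy, and all implied constants are absolute.

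**Definition 1** *A set $S\subseteq V$ is a* $k$-plex *if each of its vertices is nonadjacent to at most $k-1$ other vertices of $S$. It is a* co-$k$-plex *if it is a $k$-plex of $\bar G$. The largest sizes of such sets are $\omega_k(G)$ and $\alpha_k(G)$.*

We write $\omega=\omega_1$ and $\alpha=\alpha_1$. We assume $1\le k\le n$, so that $\omega_k,\alpha_k\ge k$.

**Definition 2** *A graph is* perfect *if each of its induced subgraphs has chromatic number equal to its clique number.*

**Theorem 1 (Lovász, 1972a,b; Grötschel et al., 1981)** *Let $G$ be perfect. Then, (1) $\bar G$ is perfect and $G$ has no odd hole; (2) $\alpha(G)\omega(G)\ge n$; (3) a maximum clique of $G$ can be found in polynomial time.*

Fox et al. [2023] proved that cographs satisfy $\omega_k\alpha_k\ge(k-1)n$, and asked which other graphs behave in this way. Their motivation was the theorem of Rödl [1986] on large induced subgraphs of density at most $\varepsilon$ or at least $1-\varepsilon$. The closest earlier result for all perfect graphs is due to Bucić et al. [2024, Corollary 9], who found such a subgraph on $\Omega(\varepsilon n/\log^2(1/\varepsilon))$ vertices.

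**Our contributions.** Put
$$\Lambda(x)=\log(x+16)\,\bigl(\log\log(x+16)\bigr)^3 .$$

**Theorem 2** *There is an absolute constant $C$ such that, for every perfect graph $G$ on $n$ vertices and every $1\le k\le n$,*
$$\omega_k(G)\,\alpha_k(G)\ \ge\ \frac{kn}{C\,\Lambda(n/k)} .$$

PROOF. See Sec. 4.

By Theorem 3 below, $\Lambda$ is best possible up to the fourth power of the double logarithm. As a consequence, the correct power of $\log(1/\varepsilon)$ in Rödl's theorem for perfect graphs is one (Corollary 1). Sec. 5 bounds the integrality gap of the co-$k$-plex inequalities on perfect graphs, and Sec. 6 gives the algorithms. To our knowledge, these are the first polylogarithmic guarantees for the maximum $k$-plex problem on perfect graphs that hold for all $k$.

Like Bucić et al. [2024], we apply perfection to a random sample and control its cliques with the containers of Kleitman and Winston [1982]. That approach loses two logarithms. Our main step is a bound on the number of cliques in a perfect graph (Theorem 4), which saves one of them by combining an entropy argument with the absence of odd holes.

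### 2.1 A Logarithmic Loss Is Necessary

Fox [2006] showed that layered partial orders force a logarithmic loss in a related Ramsey-type problem. The following example is in that spirit. Its analysis uses a random chain, as is usual in supersaturation arguments [Noel et al., 2018].

**Theorem 3** *For each $k\ge2$ there is a perfect graph $G_k$ on $n=k^k$ vertices with $\omega_k(G_k)\le3k$ and $\alpha_k(G_k)\le2n/k$.*

PROOF. The vertices are the pairs $(i,w)$ with *level* $i\in\{0,\dots,k-1\}$ and $w\in\{1,\dots,k\}^{k-1}$. Put $(i,w)\prec(j,w')$ if $i<j$ and $w,w'$ agree outside the coordinates $i+1,\dots,j$. This is a partial order, so its comparability graph $G_k$ is perfect. Between two comparable elements there is exactly one element on each intermediate level.

In a $k$-plex, take members $u$ and $v$ of lowest and highest level. All but $2(k-1)$ of the other members are adjacent to both, and hence lie between them. There are at most $k-2$ such members, so $\omega_k\le3k$.

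Choose independent uniform vertices on the lowest and highest levels, and take the maximal chain joining them. It contains a given vertex with probability $k/n$, and a given adjacent pair with probability at most $1/n$. If it meets a co-$k$-plex $J$ in $X$ vertices, then $\mathbb EX=|J|k/n$ and $\mathbb EX(X-1)\le|J|(k-1)/n\le\mathbb EX$. Hence $(\mathbb EX)^2\le2\,\mathbb EX$, and $|J|\le2n/k$. □

Thus $\omega_k\alpha_k\le6n$ for these graphs, while $k\sim\log(n/k)/\log\log(n/k)$.

## 3 Counting Cliques in Perfect Graphs

We use the notation
$$L=\log n,\qquad \ell=\log L,\qquad s=\omega_k(G),\qquad b=s/k\ge1,$$
and assume that $n$ exceeds a suitable absolute constant. We also use the following form of Chernoff's bound. If $X$ is a sum of independent indicators and $\mathbb EX\le\mu$, then
$$\Pr(X\ge6\mu)\le2^{-6\mu}. \tag{1}$$

The goal of this section is the next theorem. The trivial bound on its left-hand side is $\exp(O(bL^2))$.

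**Theorem 4** *If $G$ is perfect, then*
$$\sum_{F\text{ a clique},\ |F|\le7bL}k^{-|F|}\ \le\ \exp\bigl(O(bL\ell^3)\bigr).$$

### 3.1 Rounding and Containers

The two lemmas of this subsection hold in every graph.

**Lemma 1** *(1) Let $z\in[0,1]^U$, where $U\subseteq V$, satisfy $z(U\setminus N(u))\le k/2$ for all $u\in U$. Then $G$ has a $k$-plex of size at least $z(U)/2$.*

*(2) Let $y\ge0$ satisfy $y(U)>0$ and $y_v\le y(U)/(3s)$ for all $v\in U$. Then some $u\in U$ has $y(U\setminus N(u))\ge y(U)/(6b)$.*

PROOF. Keep each $v\in U$ independently with probability $z_v$. Then discard every kept vertex that has at least $k$ kept non-neighbors. The result is a $k$-plex, and by Markov's inequality its expected size is at least $z(U)/2$. If (2) failed, then $z=3sy/y(U)$ would give a $k$-plex of size at least $3s/2$. □

**Lemma 2 (after Kleitman and Winston, 1982)** *Let $y\ge0$, $0<\theta\le1$ and $\sigma>0$. To each clique $Q$ one can assign, in polynomial time, a* fingerprint *$F$ and a* container *$U$ disjoint from $F$ such that:*

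1. *$F\subseteq Q\subseteq F\cup U$, and $U$ is determined by $F$;*
2. *$|F|\le1+\theta^{-1}\max\{0,\log(y(V)/\sigma)\}$;*
3. *either $y(U)\le\sigma$, or $y(U\setminus N(u))<\theta y(U)$ for all $u\in U$.*

PROOF. Fix an order of $V$, and start with $F=\emptyset$ and $U=V$. While (3) fails, take the first $u\in U$ with $y(U\setminus N(u))\ge\theta y(U)$. If $u\notin Q$, delete $u$ from $U$. If $u\in Q$, add $u$ to $F$ and replace $U$ by $U\cap N(u)$.

Running this procedure on $F$ in place of $Q$ leads to the same decisions, which gives (1). Each addition to $F$ multiplies $y(U)$ by at most $1-\theta$, which gives (2). □

### 3.2 An Extremal Random Clique

Call an element of $V^t$ a *clique tuple* if any two of its entries are equal or adjacent. We construct a random clique tuple that controls the entropy of all others and has weak correlations. The construction rests on the duality between entropy inequalities and Brascamp–Lieb inequalities [Carlen and Cordero-Erausquin, 2009].

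**Lemma 3** *For each $t\ge1$ there is a random clique tuple $X=(X_1,\dots,X_t)$ with the following properties, where $\nu_A=|\{i:X_i\in A\}|$ and $y(A)=\mathbb E\nu_A$.*

1. *$\operatorname{Var}\nu_A\le\frac32y(A)$ for all $A\subseteq V$.*
2. *$\mathbb E\,\nu_A(\nu_A-1)\le14\,y(A)^{4/3}$ whenever $y(A)\le1$.*
3. *Every random clique tuple $Z=(Z_1,\dots,Z_t)$ satisfies*
$$H(Z)-\tfrac23\sum_iH(Z_i)\le\tfrac13\sum_vy_v\log(t/y_v).$$

PROOF. For probability vectors $p_1,\dots,p_t$ on $V$, put $\Phi(p)=\sum_x\prod_ip_i(x_i)^{2/3}$, where the sum is over clique tuples. Let $\Phi$ attain its maximum $M>0$ at $\pi_1,\dots,\pi_t$. Define $\Pr(X=x)=M^{-1}\prod_i\pi_i(x_i)^{2/3}$ for clique tuples $x$.

For positive functions $g_i$, comparison with the vectors $p_i$ proportional to $\pi_ig_i^{3/2}$ gives
$$\mathbb E\prod_ig_i(X_i)\le\prod_i\Bigl(\sum_v\pi_i(v)g_i(v)^{3/2}\Bigr)^{2/3}.$$
Equality holds when all $g_i\equiv1$. Differentiating there with respect to $g_i(v)$ shows that $X_i$ has law $\pi_i$. Taking every $g_i$ equal to $1+a\mathbf 1_A$, with $a>-1$, we obtain
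$$\mathbb E(1+a)^{\nu_A}\le\exp\Bigl(\tfrac23\bigl((1+a)^{3/2}-1\bigr)y(A)\Bigr). \tag{2}$$

The two sides of (2) agree to first order at $a=0$. Comparing second derivatives gives $\mathbb E\nu_A(\nu_A-1)\le y(A)^2+y(A)/2$, which is the first property.

If $0<y(A)\le1$, take $a=y(A)^{-2/3}\ge1$. The right side of (2) is at most $\exp(\frac23\cdot2^{3/2})<7$, and the left side is at least $a^2\,\mathbb E\binom{\nu_A}2$. This gives the second property.

Finally, if $Z$ has marginals $p_i$, then Jensen's inequality gives $H(Z)-\frac23\sum_iH(Z_i)\le\log\Phi(p)\le\log M$. By the definition of $X$, and the subadditivity and concavity of entropy,
$$\log M=H(X)-\tfrac23\sum_iH(X_i)\le\tfrac13\sum_iH(X_i)\le\tfrac13\sum_vy_v\log(t/y_v).\qquad\square$$

In Lemmas 4, 6 and 7 we fix $t\le n$ and this tuple $X$, and *weight* refers to $y$. For disjoint sets $A,B$, put $K(A,B)=\mathbb E\,\nu_A\nu_B$. This quantity vanishes if no edge joins $A$ to $B$. By Lemma 3(1) and the Cauchy–Schwarz inequality,
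$$|K(A,B)-y(A)y(B)|\le\tfrac32\sqrt{y(A)y(B)}. \tag{3}$$

The next lemma says that neighborhoods grow doubly exponentially. Put $m=\lceil4\ell\rceil$.

**Lemma 4** *Let $B_0,\dots,B_m$ be disjoint sets, each of weight at least $61$. Then there is $x_0\in B_0$ such that the last vertices of the paths $x_0x_1\cdots x_m$ with $x_j\in B_j$ form a set of weight at least $y(B_m)/4$.*

PROOF. Put $B'_m=B_m$. For $j=m-1,\dots,0$, let $B'_j$ consist of those $v\in B_j$ with
$$y_v\ge n^{-2}\quad\text{and}\quad K(\{v\},B'_{j+1})\ge y_v\,y(B'_{j+1})/2 .$$
The vertices violating the first condition weigh at most $1/n$ in total. By (3), those violating the second weigh at most $9/y(B'_{j+1})$. By induction, $y(B'_j)\ge60$ for every $j$.

Take $x_0\in B'_0$, and put $A_0=\{x_0\}$ and $A_{j+1}=N(A_j)\cap B'_{j+1}$. Write $a=y(A_j)$, $a'=y(A_{j+1})$ and $\beta=y(B'_{j+1})\ge 60$. Since $X$ is a clique tuple,
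$$K(A_j,A_{j+1})=K(A_j,B'_{j+1})\ge a\beta/2 .$$
Together with (3), this gives $a'\ge\min\{\beta/4,\ a\beta^2/36\}$. In particular, $a\ge1/2$ implies $a'\ge\beta/4$.

If instead $a,a'<1/2$, then $a'\ge a$. Lemma 3(2), applied to $A_j\cup A_{j+1}$, gives
$$60a\le2K(A_j,A_{j+1})\le14(2a')^{4/3},$$
and so $a'\ge a^{3/4}$. Since $y(A_0)\ge n^{-2}$ and $(3/4)^{m-1}\cdot2L<\log2$, some $j\le m-1$ has $y(A_j)\ge1/2$. It follows that $y(A_m)\ge y(B_m)/4$. □

### 3.3 Odd Holes

We now show that, without odd holes, $y$ cannot put much weight on a sparse set. Scott et al. [2021] also build holes by combining expansion with an ordering of vertices by their first neighbor in a growing set. Here only parity has to be controlled.

**Lemma 5** *Let $G$ have no odd hole. Let $v_1,\dots,v_q$ be vertices such that every $V_i=\{v_1,\dots,v_i\}$ induces a connected subgraph. Let $f(u)$ be the least $i$ with $u\in N[v_i]$, or $\infty$ if there is none. Fix $h\le q$ and a vertex $x$ with $f(x)\le h$, and put*
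$$T=\{u\notin N[x]:f(x)<f(u)\le h\},\qquad W=\{u:f(u)>h\}.$$
*Then $T$ splits into two classes with the following property. Let $\Pi$ be an induced path that starts at $x$ and has its other vertices in $W$. Let $u,u'$ be adjacent vertices of the same class with $f(u)<f(u')$. If $u'$ has a neighbor on $\Pi$, then so does $u$.*

PROOF. For $u\in T$, let $P_u$ be a shortest $x$–$u$ path in the connected graph $G[V_{f(u)}\cup\{x,u\}]$. Its length $|P_u|$ is at least two. Classify $u$ by the parity of $|P_u|$. No vertex of $W$ lies in $V_h$ or has a neighbor there.

Let $\Pi'$ be the subpath of $\Pi$ from $x$ to the first neighbor of $u'$. It has positive length because $u'\notin N[x]$. Thus $P_{u'}$ and $\Pi'$ form a hole of length $|P_{u'}|+|\Pi'|+1$, and this number is even.

Suppose that $u$ has no neighbor on $\Pi$. Since $f(u')>f(u)$, the vertex $u'$ neither lies in $V_{f(u)}$ nor has a neighbor there. Hence $P_u$, the edge $uu'$ and $\Pi'$ form a hole of length $|P_u|+|\Pi'|+2$. This number is odd, a contradiction. □

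**Lemma 6** *Let $G$ have no odd hole, and put $c=700m$. Every set $U$ with $y(U)\ge c$ contains a vertex $u$ with $y(N[u]\cap U)\ge y(U)/c$.*

PROOF. Suppose not, and put $\Delta=y(U)/c\ge1$. We work in $G[U]$, where every closed neighborhood weighs less than $\Delta$.

By (3), two disjoint sets with no edge between them cannot both weigh more than $3/2$. Hence some component weighs at least $y(U)-3/2$. Order its vertices so that all initial segments are connected, and define $f$ as in Lemma 5. Each finite *level* $f^{-1}(i)$ weighs less than $\Delta$.

Taking whole levels in increasing order, cut off a set $S$ of weight in $[61\Delta,62\Delta]$. Then cut off a set $T_0$ of weight in $[548m\Delta,549m\Delta]$. Let $h$ be the last level used, and let $W$ be the rest of $U$. Then $y(W)\ge62m\Delta$, so $W$ splits into sets $W_1,\dots,W_{m-1}$, each of weight at least $61$.

Apply Lemma 4 to $S,W_1,\dots,W_{m-1},T_0$. We obtain $x\in S$ and $T_1\subseteq T_0$ with $y(T_1)\ge137m\Delta$. Each vertex of $T_1$ is joined to $x$ by a path with $m-1$ interior vertices, all in $W$.

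One of the two classes of Lemma 5 meets $T_1\setminus N[x]$ in a set $T_2$ of weight at least $68m\Delta$. Taking levels in *decreasing* order, cut off from $T_2$ sets $B_0,\dots,B_{m-1}$, each of weight in $[61\Delta,62\Delta]$. The remainder $B_m$ weighs at least $6m\Delta\ge61$. By Lemma 4, some $u\in B_0$ reaches a set $A\subseteq B_m$ with $y(A)>m\Delta$, along paths in $T_2$ on which $f$ strictly decreases.

Take a shortest $x$–$u$ path with interior in $W$, and delete $u$ from it. This leaves an induced path $\Pi$ with at most $m$ vertices, on which $u$ has a neighbor. By repeated use of Lemma 5, every vertex of $A$ has a neighbor on $\Pi$. Hence $y(A)<m\Delta$, a contradiction. □

### 3.4 Proof of the Counting Theorem

Put $\tau=1/(kL^6)$, and call a vertex $v$ *light* if $y_v\le\tau$.

**Lemma 7** *If $G$ is perfect, the light vertices have total weight at most $900\,cb\ell=O(b\ell^2)$.*

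PROOF. Let $V'$ be the set of light vertices, and suppose that $Y=y(V')>900\,cb\ell$. Note that $Y\le t\le n$. Form $R\subseteq V'$ by including each $v$ independently with probability $L^2y_v\le1$. With probability $1-o(1)$ we have $|R|\ge L^2Y/2$.

Apply Lemma 2 to the complement of $G[V']$, with $\theta=1/c$ and $\sigma=c$. By Lemma 6, every container weighs at most $c$. Fingerprints have size at most $2cL$, so there are at most $e^{3cL^2}$ containers. By (1), each meets $R$ in $6cL^2$ or more vertices with probability at most $e^{-4cL^2}$. Thus $\alpha(G[R])\le7cL^2$ with probability $1-o(1)$. Since $G[R]$ is perfect, with probability at least $1/2$ it contains a clique of size
$$j=\lceil Y/(14c)\rceil>64\,b\ell .$$

Now apply Lemma 2 to $G[V']$ itself, with $\theta=1/(6b)$ and $\sigma=Y/L^5$. We have $\sigma\ge3s\tau$, so by Lemma 1(2) every container weighs at most $\sigma$. Fingerprints have size at most $1+30b\ell\le j/2$. The expected number of $j$-cliques in $R$ is therefore at most
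$$\sum_{i\le j/2}\frac{(L^2Y)^i}{i!}\cdot\frac{(L^2\sigma)^{j-i}}{(j-i)!}\ \le\ \frac{(2Y/\sqrt L)^j}{j!}\ \le\ \Bigl(\frac{28ec}{\sqrt L}\Bigr)^j .$$
Since $c=O(\ell)$, this is less than $1/2$, a contradiction. □

PROOF OF THEOREM 4. We have
$$\sum_vy_v\log(t/y_v)=t\log(t/\tau)+\sum_vy_v\log(\tau/y_v).$$
Only light vertices contribute positively to the last sum. If their total weight is $Y$, they contribute at most $Y\log(n/Y)\le YL+1$. By Lemmas 3(3) and 7, there is a positive number $D=O(bL\ell^2)$ such that every random clique tuple $Z$ of length $t\le n$ satisfies
$$H(Z)\le\tfrac23\sum_iH(Z_i)+\tfrac t3\log(t/\tau)+D. \tag{4}$$

Let $1\le r\le7bL$, and suppose that the number $\kappa_r$ of $r$-cliques is positive. Let $(Z_1,\dots,Z_r)$ be a uniformly random ordered $r$-clique, and put
$$g_i=H(Z_i\mid Z_1,\dots,Z_{i-1})-\log(r/\tau).$$
By exchangeability, $g_i$ is nonincreasing. Also $g_i\le L$.

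For $j\le i$, condition on $Z_1,\dots,Z_{j-1}$, apply (4) to $(Z_j,\dots,Z_i)$, and average. The $t=i-j+1$ entries all have the same conditional entropy, so
$$t\,g_i\le g_j+\dots+g_i\le\tfrac23\,t\,g_j+D .$$
Let $\Gamma=\max_i\,ig_i$ be attained at $i$, and take $j=\lceil3i/4\rceil$, so that $t>i/4$. If $\Gamma>0$, then $g_j\le4\Gamma/(3i)$, and hence $\Gamma\le\frac89\Gamma+4D$. In all cases $\Gamma\le36D$. Consequently,
$$\sum_{i\le r}g_i\le bL+36D\sum_{b<i\le7bL}\frac1i=O(bL\ell^3).$$

The chain rule gives $\log(r!\,\kappa_r)=r\log(r/\tau)+\sum_ig_i$. Therefore
$$\log(\kappa_rk^{-r})\le r\log(eL^6)+O(bL\ell^3)=O(bL\ell^3).$$
Summing over $r$ completes the proof. □

## 4 The Lovász Inequality for k-plexes

Let $G(p)$ be the subgraph induced by keeping each vertex independently with probability $p$. Put $\lambda=C_1L\ell^3$, where $C_1\ge1$ is at least the constant implied in Theorem 4.

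**Theorem 5** *If $G$ is perfect and $p=\min\{1,\lambda/k\}$, then $\omega(G(p))\le19\,b\lambda$ with probability at least $1-1/n$.*

PROOF. If $k\le\lambda$, then $\omega(G)\le bk\le b\lambda$. Otherwise, apply Lemma 2 with unit weights, $\theta=1/(6b)$ and $\sigma=3s$. Fingerprints have size at most $7bL$, and by Lemma 1(2) containers have size at most $3s$.

A fingerprint $F$ is disjoint from its container. By (1), the probability that $F$ is kept, together with at least $18b\lambda$ vertices of its container, is at most $p^{|F|}2^{-18b\lambda}$. By Theorem 4, the sum of these probabilities is at most
$$\lambda^{7bL}\,e^{b\lambda}\,2^{-18b\lambda}\le1/n .$$
If none of these events occurs, every kept clique has size at most $7bL+18b\lambda\le 19b\lambda$. □

To replace $\log n$ by $\log(n/k)$, we use a sampling lemma of a kind familiar from property testing [Goldreich et al., 1998].

**Lemma 8** *Let $G$ be any graph, let $\varepsilon=k/n\le1/2$, and put $q=\lceil\varepsilon^{-8}\rceil$ and $k'=\lceil\varepsilon q\rceil$. If $n\ge q^3$, then $G$ has an induced subgraph $G'$ on $q$ vertices with*
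$$\omega_{k'}(G')/q=O(\omega_k(G)/n),\qquad\alpha_{k'}(G')/q=O(\alpha_k(G)/n).$$

PROOF. See Appendix A.

PROOF OF THEOREM 2. We first show that
$$\omega_k\alpha_k=\Omega\bigl(kn/\Lambda(n)\bigr). \tag{5}$$
If $n$ is bounded or $k\le\lambda$, this follows from $\omega\alpha\ge n$. Otherwise, put $p=\lambda/k$ and apply Theorem 5 to both $G$ and $\bar G$. With positive probability both conclusions hold and $G(p)$ has at least $pn/2$ vertices. Since $G(p)$ is perfect,
$$\frac{19\lambda\,\omega_k}k\cdot\frac{19\lambda\,\alpha_k}k\ \ge\ \frac{\lambda n}{2k},$$
which gives (5).

Now put $\varepsilon=k/n$. If $\varepsilon>1/2$, then $\omega_k\alpha_k\ge k^2\ge kn/2$. Otherwise, let $q$ be as in Lemma 8, and note that $\Lambda(q^3)=O(\Lambda(1/\varepsilon))$. If $n<q^3$, then (5) suffices. If $n\ge q^3$, apply (5) to $G'$ and $k'$. This gives $\omega_k\alpha_k/n^2=\Omega(\varepsilon/\Lambda(q))$, as required. □

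**Corollary 1** *For $0<\varepsilon\le1/2$, every perfect graph $G$ on $n$ vertices has a set $S$ of size $\Omega(\varepsilon n/\Lambda(1/\varepsilon))$ such that $G[S]$ or $\bar G[S]$ has maximum degree at most $\varepsilon|S|$. For arbitrarily small $\varepsilon$, there are perfect graphs in which every such set has size $O(\varepsilon n\log\log(1/\varepsilon)/\log(1/\varepsilon))$.*

PROOF. See Appendix A.

## 5 The k-plex Polytope

Let $P_k(G)$ be the convex hull of the incidence vectors of the $k$-plexes of $G$. Balasundaram et al. [2011, Lemma 1] proved that a $k$-plex and a co-$k$-plex share at most $r_k=2k-2+(k\bmod2)$ vertices. Hence $P_k(G)$ is contained in
$$\hat P_k(G)=\{x\in[0,1]^V:\ x(J)\le r_k\text{ for every co-}k\text{-plex }J\}.$$

For $k\ge3$, equality holds only when $V$ itself is a $k$-plex. Indeed, otherwise some vertex and $k$ of its non-neighbors form a set of size $k+1\le r_k$ that is not a $k$-plex. Its incidence vector lies in $\hat P_k(G)\setminus P_k(G)$. The approximate statement, in contrast, holds for all perfect graphs.

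**Theorem 6** *Let $G$ be perfect, with $n\ge2$ and $1\le k\le n$. Then,*

1. *$\max\{x(V):x\in\hat P_k(G)\}=O(\Lambda(n)\log n)\,\omega_k(G)$;*
2. *$\hat P_k(G)\subseteq O(\Lambda(n)\log^2n)\,P_k(G)$;*
3. *$V$ can be partitioned into $O(\Lambda(n)\log n)\,\omega_k(G)/k$ co-$k$-plexes.*

*For the graphs $G_k$ of Theorem 3, the maximum in (1) is $\Omega(\log n/\log\log n)\,\omega_k(G_k)$.*

PROOF. Take $C\ge1$ in Theorem 2 and write $\gamma=2C\Lambda(n)$. Let $x\in\hat P_k(G)$ and $0<t\le1$, and suppose that $x_v>t$ on a set $U$. Then $\alpha_k(G[U])\le2k/t$, so Theorem 2 gives
$$|U|\le\gamma\,\omega_k(G[U])/t. \tag{6}$$
This also holds if $|U|<k$, since $U$ is then a $k$-plex. Therefore
$$x(V)=\int_0^1|\{v:x_v>t\}|\,dt\le1+\gamma\,\omega_k(G)\log n,$$
which proves the first claim.

For the second, let $w\ge0$ be nonzero, and let $M$ be the maximum $w$-weight of a $k$-plex. Then
$$w^{\mathsf T}x=\int_0^M\!\!\int_0^1|\{v:w_v>a,\ x_v>t\}|\,dt\,da .$$
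The regions $t\le1/n$ and $a\le M/n$ each contribute at most $M$. Elsewhere, (6) bounds the integrand by $\gamma M/(at)$. Hence $w^{\mathsf T}x\le(2+\gamma\log^2n)M$. Since $P_k(G)$ is down-closed, the second claim follows.

For the third, repeatedly remove a maximum co-$k$-plex. While at least $k$ vertices remain, Theorem 2 shows that each step removes at least a fraction $k/(\gamma\,\omega_k(G))$ of them. Fewer than $k$ vertices always form a co-$k$-plex.

Finally, the constant vector $k^2/(2n)$ lies in $\hat P_k(G_k)$ by Theorem 3. Its value is $k^2/2\ge(k/6)\,\omega_k(G_k)$. □

## 6 Sample-and-Peel

Theorem 5 shows that $k$-plexes of a perfect graph can be measured by cliques of a random sample. Algorithm 1 also recovers a $k$-plex from such a clique, at the cost of a weaker ratio.

**Algorithm 1** Sample-and-Peel$(G,k)$

> **initialize** $S\leftarrow$ any $k$ vertices;
> **for** each integer $s'$ with $100kL^2<s'\le n$, **repeat** $n^3$ times:
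> &emsp; $Q\leftarrow$ a maximum clique of a fresh sample $G(1/k)$;
> &emsp; $\theta\leftarrow100kL^2/s'$; $\ \sigma\leftarrow s'/100$;
> &emsp; $U\leftarrow$ the container of $Q$ in $G$ (Lemma 2, unit weights);
> &emsp; **if** $|U|>\sigma$, round $z\equiv\min\{1,k/(2\theta|U|)\}$ on $U$ as in Lemma 1;
> &emsp; **if** the resulting $k$-plex is larger than $S$, replace $S$ by it;
> **return** $S$.

**Theorem 7** *There are randomized polynomial-time algorithms that, given a perfect graph $G$ and $1\le k\le n$, with probability at least $2/3$, (1) estimate $\omega_k(G)$ within a factor $O(\Lambda(n))$; (2) find a $k$-plex of size $\Omega(\omega_k(G)/\log^2n)$.*

PROOF. See Appendix A.

## 7 Conclusion & Future Work

This paper extends the Lovász inequality for perfect graphs to $k$-plexes, with a loss that is optimal up to a power of the double logarithm. Perfect graphs are therefore $k$-plex perfect up to polylogarithmic factors, for all $k$ at once.

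Several gaps remain. The worst integrality gap of the co-$k$-plex inequalities on perfect graphs, for the cardinality objective, is only located between $\Omega(\log n/\log\log n)$ and $(\log n)^{2+o(1)}$. The ratio $\Lambda(n)$ is achieved for estimating the $k$-plex number but not for finding a $k$-plex. Finally, Theorem 3 limits the co-$k$-plex inequalities but not algorithms in general. We do not know whether the maximum $k$-plex problem has a constant-factor approximation on perfect graphs, with a constant independent of $k$.

## Appendices

## A Proofs

PROOF OF LEMMA 8. We use the conditioning argument of Raghavendra and Tan [2012]. Let $a(u,v)=1$ if $u,v$ are distinct and nonadjacent, and $a(u,v)=0$ otherwise. Put
$$\phi=\max_{z\in[0,1]^V}\Bigl(\frac\varepsilon n\sum_vz_v-\frac1{n^2}\sum_{u,v}a(u,v)z_uz_v\Bigr).$$
The objective is affine in each coordinate, so some incidence vector attains the maximum. Removing a vertex from its support cannot increase the objective. Hence each vertex of the support has at most $k/2$ non-neighbors in it. The support is thus a $k$-plex, and $\phi\le\varepsilon\,\omega_k(G)/n$.

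Take independent uniform vertices $X_1,\dots,X_q$, and put
$$\Psi=\max_{Z\in[0,1]^q}\Bigl(\frac\varepsilon q\sum_iZ_i-\frac1{q^2}\sum_{i,j}a(X_i,X_j)Z_iZ_j\Bigr)\ \ge0 .$$
If the $X_i$ are distinct and induce $G'$, then half the incidence vector of a maximum $k'$-plex shows that $\Psi\ge\varepsilon\,\omega_{k'}(G')/(4q)$.

Choose $Z$ uniformly among the $0/1$ maximizers. The pairs $W_i=(X_i,Z_i)$ are exchangeable. Write $\mathcal W_j=(W_1,\dots,W_j)$. The first $j$ labels $Z_i$ have entropy at most $j$, so
$$H(X_{j+1},\dots,X_q\mid\mathcal W_j)\ge(q-j)\log n-j .$$
For $j\le\sqrt q$, subadditivity and exchangeability then give
$$H(X_{j+1}\mid\mathcal W_j)\ge\log n-2/\sqrt q. \tag{7}$$

The numbers $e_j=H(W_{j+1}\mid\mathcal W_j)$ are nonincreasing. For $j\le\sqrt q$ they lie in $[\log n-1,\log n+1]$. Hence for some $j<\sqrt q$, the mutual information of $W_{j+1}$ and $W_{j+2}$ given $\mathcal W_j$, which equals $e_j-e_{j+1}$, is $O(q^{-1/2})$.

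Given $\mathcal W_j$, put $z_v=\Pr(Z_{j+1}=1\mid X_{j+1}=v,\mathcal W_j)$, or $z_v=0$ if this is undefined. Consider two independent pairs, each consisting of a uniform vertex $v$ and a label equal to $1$ with probability $z_v$. By (7) and Pinsker's inequality, their joint law is within expected total variation distance $O(q^{-1/4})$ of the conditional law of $(W_{j+1},W_{j+2})$. Therefore
$$\mathbb E\Psi=\varepsilon\,\mathbb EZ_1-(1-1/q)\,\mathbb E\bigl[a(X_1,X_2)Z_1Z_2\bigr]\le\phi+O(q^{-1/4}).$$
Since $q^{-1/4}\le\varepsilon^2\le\varepsilon\,\omega_k(G)/n$, we get $\mathbb E\Psi=O(\varepsilon\,\omega_k(G)/n)$.

The same argument applies to $\bar G$. By Markov's inequality, each of the two values of $\Psi$ exceeds three times its mean with probability at most $1/3$. The sample has a repetition with probability at most $q^2/n<1/3$. Hence some sample has all the required properties. □

PROOF OF COROLLARY 1. Take $D=C'\Lambda(1/\varepsilon)$, with the constant $C'\ge1$ so large that $D\ge C\Lambda(D/\varepsilon^2)$ for all $\varepsilon\le1/2$. Put $\delta=\varepsilon/D$ and $k=\lceil\varepsilon\delta n\rceil$. Then $n/k\le D/\varepsilon^2$, so Theorem 2 gives $\omega_k\alpha_k\ge\varepsilon\delta n^2/D=\delta^2n^2$. Hence there is a $k$-plex or co-$k$-plex $S$ with $|S|\ge\delta n$, and $k-1<\varepsilon|S|$.

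For the upper bound, let $k\ge4$ and $M=k^{k-1}$. Take $M/k$ copies of $G_k$ and add all edges between distinct copies. The resulting graph is perfect, and has $n=M^2$ and $\omega_k\le3M$. A co-$k$-plex meeting two copies has at most $2(k-1)$ vertices, so $\alpha_k\le2M$.

Put $\varepsilon=k/(40M)$, and suppose that a set $S$ as in the statement has $|S|\ge10M$. Apply Lemma 1(1), in the graph or its complement, with $z\equiv10M/|S|$ on $S$. Its hypothesis holds because $10M\varepsilon+1\le k/2$. We obtain a $k$-plex or co-$k$-plex of size at least $5M$, a contradiction. Thus $|S|<10M=400\,\varepsilon n/k$, and $k\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$. □

PROOF OF THEOREM 7. Graphs of bounded order are handled by enumeration.

Sample a maximum $k$-plex at rate $1/k$, and retain the sampled vertices that have no sampled non-neighbor in it. They form a clique of expected size at least $(s/k)(1-1/k)^{k-1}\ge b/e$. Together with Theorem 5 and monotonicity in $p$, this gives
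$$b/e\ \le\ \mathbb E\,\omega(G(1/k))\ \le\ 20\,b\lambda .$$
By Theorem 1(3) and Hoeffding's inequality, averaging $O(n^2)$ samples estimates this expectation within a factor of two in polynomial time. This proves the first claim.

For the second, consider Algorithm 1. If $b\le100L^2$, the initial set is already large enough. Otherwise, consider one trial with $s'=s$. Since $\mathbb E|Q|\ge b/e$ and $|Q|\le n$, we have $|Q|\ge b/6$ with probability at least $1/(5n)$.

Fingerprints have size at most $1+b/(100L)\le b/(50L)$, so there are at most $e^{b/40}$ containers. By (1), a container of size at most $\sigma=s/100$ has $b/12$ or more sampled vertices with probability at most $2^{-b/12}$. This happens for some container with probability at most $e^{-b/40}\le e^{-2L^2}$. Otherwise, every sampled clique whose container has size at most $\sigma$ has fewer than $b/6$ vertices. Hence $|U|>\sigma$ with probability at least $1/(6n)$.

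In that event, Lemma 2(3) shows that $z$ satisfies the hypothesis of Lemma 1(1), and
$$z(U)=\min\{|U|,\,k/(2\theta)\}\ge s/(200L^2).$$
The rounded $k$-plex has expected size at least $s/(400L^2)$. Since $s>100L^2$, its size is at least $s/(800L^2)$ with probability at least $1/(8n)$. Each trial therefore succeeds with probability at least $1/(48n^2)$, and $n^3$ trials suffice. □
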